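\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ep}{{\mathbb E}}
\newcommand{\pr}{{\mathbb P}}
\newcommand{\wgn}{\widehat{\gamma}}

\begin{document}

\title{A short proof of consistency for the CRECHE change-point estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CRECHE estimator of Johnson, Sejdinovic, Cruise, Ganesh and Piechocki
locates a change-point by looking for a cut that few links of a directed
graph cross. Its authors used martingales to show that it is
$\sqrt{n}$-consistent in a toy model with independent links. We give a short
elementary proof of this theorem. A deterministic inequality shows that a
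given wrong cut can be chosen only if one of four sums of independent
indicators is far from its mean, and Chernoff's bound does the rest. No
martingale, maximal inequality or variance formula is needed. The same
argument shows that the estimator is in fact $n$-consistent, with
exponential tails.
\end{abstract}

\section{Introduction and notation}

Consider a string with positions $0,\ldots,n-1$, whose statistical behaviour
changes at an unknown position $n\gamma$. To find this position, Johnson,
Sejdinovic, Cruise, Ganesh and Piechocki \cite{johnson} link each $k$ to a
position $T_k$ at which the text starting from $k$ has a longest match. Links
should tend to stay on their own side of the change, so one looks for a cut
that unusually few of them cross. The next two definitions are theirs.

\begin{definition} \label{def:crossings}
Let $T_0,\ldots,T_{n-1}\in\{0,\ldots,n-1\}$. The numbers of links crossing a
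cut $0\le j\le n$ in the two directions are
\[
C_{LR}(j)=\#\{k: k<j\le T_k\},\qquad C_{RL}(j)=\#\{k: T_k<j\le k\}.
\]
\end{definition}

\begin{definition} \label{def:creche}
Reading $0/0$ as $0$, put
\[
\psi_{LR}(j)=\frac{C_{LR}(j)}{n-j}-\frac{j}{n},\qquad
\psi_{RL}(j)=\frac{C_{RL}(j)}{j}-\frac{n-j}{n},
\]
and $\psi(j)=\max(\psi_{LR}(j),\psi_{RL}(j))$. The CRECHE (CRossings
Enumeration CHange Estimator) is
\[
\wgn=\frac1n\argmin_{0\le j\le n-1}\psi(j),
\]
where ties may be broken by any rule.
\end{definition}

The main theorem of \cite{johnson} (Theorem 1.3 there) concerns a toy model,
Graph Model B, in which the links are independent and two parameters
$\alpha_L,\alpha_R$ govern how often they cross the change. It says that
$\pr(|\wgn-\gamma|\ge s/\sqrt n)\le K/s^2$ for all $s>0$, with $K$ depending
only on $\alpha_L$, $\alpha_R$ and $\gamma$. Our purpose is to prove this
simply. It is convenient to prove the following stronger statement.

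\begin{theorem} \label{thm:main}
Let the $T_k$ follow Graph Model B (Definition \ref{def:model}), and set
\begin{equation} \label{eq:constants}
a=\min(\gamma,1-\gamma)\,\bigl(1-\max(\alpha_L,\alpha_R)\bigr),
\qquad c=a^8/72.
\end{equation}
Then for all $j$,
\begin{equation} \label{eq:pointwise}
\pr(n\wgn=j)\le 8e^{-c|j-n\gamma|}.
\end{equation}
Consequently, with $K=16\sum_{d\ge1}d^2e^{-cd}<\infty$, for all $s>0$,
\begin{equation} \label{eq:main}
\pr\left(|\wgn-\gamma|\ge\frac{s}{\sqrt n}\right)
\le\frac{K}{ns^2}\le\frac{K}{s^2}.
\end{equation}
\end{theorem}
\begin{proof}
A self-contained proof is given in Appendix \ref{sec:proof}.
\end{proof}

Section \ref{sec:lit} describes the earlier proof and the ideas that we
borrow. Section \ref{sec:toy} defines the model and outlines the argument,
and Section \ref{sec:discussion} discusses its scope.

\section{Review of related change-point literature} \label{sec:lit}

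The only earlier proof of the $\sqrt n$ bound that we know of is the original
one \cite[Appendix A]{johnson}. It represents the crossing counts, by binomial
thinning, as integer-valued autoregressive processes. From these it builds
martingales on either side of the change and computes their variances. It
then splits the error probability into three terms by means of a threshold,
applies Doob's inequality, and tunes the threshold. We keep three elementary
observations from that paper, and justify each where it is used: the mean of
$\psi_{LR}$ grows at least linearly away from $n\gamma$; the bound
$\psi_{RL}(j)\ge-(n-j)/n$ keeps the minimiser away from $n$; and the model
has a left--right symmetry.

For independent observations, non-parametric estimators based on empirical
distributions were studied by Carlstein \cite{carlstein} and D\"umbgen
\cite{dumbgen}. Ferger \cite{ferger} gave exponential tail bounds for
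estimators of this type, and Ben Hariz, Wylie and Zhang \cite{benhariz}
obtained the rate $1/n$ for dependent sequences. Our general plan is a
standard one in this literature: subtract the value of the criterion at the
true change-point, and weigh a linear drift against the noise that remains.
Our only probabilistic estimate is the method of Chernoff \cite{chernoff}.

Closer in form to CRECHE are the edge-count scans of Chen and Zhang
\cite{chen}. Counting the edges within a block, as we do in
(\ref{eq:within}), is familiar from their later variants \cite{chu}.
Exponential localisation bounds were proved for weighted graphs by Nie and
Nicolae \cite[Theorem 4.3]{nie}, and for short Hamiltonian paths by Ghoshal,
Dawn, Roy and Ghosh \cite[Theorem 2.6]{ghoshal}. These two results concern
other statistics, on undirected graphs, with the ends of the sample excluded
from the search. Our proof does not rely on any result cited in this section.

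\section{Consistency of $\wgn$ for independent links} \label{sec:toy}

We now state the model of \cite[Definition 5.1]{johnson}, allowing in addition
that $\alpha_L$ or $\alpha_R$ is zero.

\begin{definition}[{\bf Graph Model B}] \label{def:model}
Let $0<\gamma<1$ with $m=n\gamma$ an integer, and let
$0\le\alpha_L,\alpha_R<1$. Put $\delta_L=\gamma+(1-\gamma)\alpha_L$ and
$\delta_R=\gamma\alpha_R+1-\gamma$. The variables $T_0,\ldots,T_{n-1}$ are
independent, and $\pr(T_k=l)$ is given by the table
\[
\begin{array}{c|cc}
 & 0\le l<m & m\le l<n\\ \hline
0\le k<m & 1/(n\delta_L) & \alpha_L/(n\delta_L)\\
m\le k<n & \alpha_R/(n\delta_R) & 1/(n\delta_R)
\end{array}
\]
\end{definition}

\begin{remark}
The second range of $k$ is printed in \cite{johnson} as ending at $n$. We end
it at $n-1$, as the calculations in that paper do. Also, $\psi_{RL}(0)$ is left
undefined there. Any convention gives $\psi(0)\ge\psi_{LR}(0)=0$, and ours
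gives equality, so our bound on $\pr(\psi(0)\le\psi(m))$ covers them all.
\end{remark}

The proof of Theorem \ref{thm:main} looks at the graph of the centred count
$C_{LR}-\ep C_{LR}$, and at the slope $S_j$ of its chord from $m$ to $j$. In
Appendix \ref{sec:meanfluct} we bound the mean of $\psi_{LR}$, and observe that
$|j-m|S_j$ is, up to sign, a centred sum of independent indicators. In Appendix
\ref{sec:compare} we show that $\psi(j)\le\psi_{LR}(m)$ forces
\[
|S_j|+2|S_n|\ge a^3.
\]
This single inequality covers every cut $j\ne m$, whether it lies to the left
or the right of $m$, close to $m$ or close to an end of the string.

The saving comes from comparing $\psi(j)$ directly with the random value at
$m$. In \cite{johnson} both are compared with a fixed threshold, so
fluctuations of order $1/\sqrt n$ have to be controlled uniformly in $j$. In a
direct comparison the noise common to the two cuts cancels. The resulting
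probabilities are summable in $j$, and we can treat one cut at a time.

\section{Discussion} \label{sec:discussion}

We have reduced the consistency of CRECHE under Graph Model B to a mean
calculation, a deterministic inequality and Chernoff's bound. We add three
comments.
\begin{enumerate}
\item By (\ref{eq:pointwise}), $\wgn-\gamma=O_{\pr}(1/n)$. This rate was raised
as a possibility for links defined by string matching in
\cite[Section 7]{johnson}, on the grounds that $\alpha_L$ and $\alpha_R$ should
then decay with $n$. In the toy model no such decay is needed.

\item We have not tried to optimise the constants. They do, however, stay
bounded as $\alpha_L\to0$, unlike the constant in \cite{johnson}. We do not
recover the sharper estimate given separately for $\alpha_L=\alpha_R=0$ in
\cite[Remark A.7]{johnson}.

\item Like the original theorem, ours does not cover links defined by string
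matching, since these are dependent. Independence enters our argument only in
Lemma \ref{lem:slope}.
\end{enumerate}

\appendix

\section{Proof of Theorem \ref{thm:main}} \label{sec:proof}

Recall that $m=n\gamma$, and note from (\ref{eq:constants}) that
$0<a\le\delta_L,\delta_R\le1$. For $0\le j\le n$ write
\[
\mu(j)=\ep\psi_{LR}(j),\qquad D(j)=C_{LR}(j)-\ep C_{LR}(j),
\]
and for $j\ne m$ write
\[
S_j=\frac{D(j)-D(m)}{j-m}.
\]

\subsection{Mean and fluctuations of the crossings} \label{sec:meanfluct}

\begin{lemma} \label{lem:mean}
For $0\le j<n$ we have $\mu(j)-\mu(m)\ge a|j-m|/n$. In particular,
$\mu(m)\le-a^2$.
\end{lemma}
\begin{proof}
By definition,
\[
n\mu(j)=\sum_{k<j}\left(\frac{n\,\pr(T_k\ge j)}{n-j}-1\right).
\]
Put
\[
u=1-\frac{\alpha_L}{\delta_L}=\frac{\gamma(1-\alpha_L)}{\delta_L}\ge a,\qquad
v=\frac1{\delta_R}-1=\frac{\gamma(1-\alpha_R)}{\delta_R}\ge a.
\]
By Definition \ref{def:model}, a term with $k<m$ is at least $-u$, with equality
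if $j\ge m$, and a term with $k\ge m$ equals $v$. Hence $n\mu(m)=-um$, and
$n(\mu(j)-\mu(m))$ is at least $u(m-j)$ for $j<m$ and equals $v(j-m)$ for
$j>m$. Finally, $\mu(m)=-u\gamma\le-a^2$.
\end{proof}

\begin{lemma} \label{lem:slope}
For $0\le j\le n$ with $j\ne m$, and $0<\eta\le1$,
\[
\pr(|S_j|\ge\eta)\le2\exp\left(-a\eta^2|j-m|/8\right).
\]
\end{lemma}
\begin{proof}
Each of the $j$ links that start to the left of the cut $j$ either crosses it
or lies wholly to its left. Thus
\begin{equation} \label{eq:within}
C_{LR}(j)=j-\#\{k:\max(k,T_k)<j\}.
\end{equation}
Let $I$ be the set of the $d=|j-m|$ integers $l$ with $\min(j,m)\le l<\max(j,m)$,
and let $N=\#\{k:\max(k,T_k)\in I\}$. By (\ref{eq:within}),
$|S_j|=|N-\ep N|/d$. An index $k$ counted by $N$ has $k\in I$ or $T_k\in I$, and
always $\pr(T_k=l)\le1/(na)$, so $\ep N\le d+d/a\le2d/a$.

Since $N$ is a sum of independent indicators, Chernoff's argument applies. An
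indicator $X$ of mean $p$ satisfies
$\ep e^{\lambda(X-p)}\le e^{p(e^\lambda-1-\lambda)}\le e^{p\lambda^2}$ for
$|\lambda|\le1$. Multiplying over $k$ and applying Markov's inequality to each
tail gives
\[
\pr(|N-\ep N|\ge\eta d)\le2\exp\left(2\lambda^2d/a-\lambda\eta d\right)
\qquad(0<\lambda\le1).
\]
Take $\lambda=a\eta/4$.
\end{proof}

\subsection{Comparison with the true change-point} \label{sec:compare}

\begin{proposition} \label{prop:key}
Let $0\le j\le n$ with $j\ne m$. If $\psi(j)\le\psi_{LR}(m)$, then
$|S_j|+2|S_n|\ge a^3$.
\end{proposition}
\begin{proof}
Since $D(n)=0$, we have $D(m)=-(n-m)S_n$, and so
\[
\psi_{LR}(m)=\mu(m)-S_n,\qquad D(j)=(j-m)S_j-(n-m)S_n.
\]
Also $(n-j)\psi_{LR}(j)=(n-j)\mu(j)+D(j)$. The hypothesis says that both
$\psi_{LR}(j)$ and $\psi_{RL}(j)$ are at most $\psi_{LR}(m)$. The first of these
inequalities gives
\begin{align*}
0&\ge(n-j)\bigl(\psi_{LR}(j)-\psi_{LR}(m)\bigr)\\
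 &=(n-j)\bigl(\mu(j)-\mu(m)\bigr)+(j-m)(S_j-S_n).
\end{align*}
By Lemma \ref{lem:mean} (or trivially, if $j=n$), it follows that
\begin{equation} \label{eq:first}
|S_j|+|S_n|\ge a\,\frac{n-j}{n}.
\end{equation}
The second, together with $C_{RL}(j)\ge0$ and Lemma \ref{lem:mean}, gives
\begin{equation} \label{eq:second}
\frac{n-j}{n}\ge-\psi_{RL}(j)\ge-\psi_{LR}(m)=S_n-\mu(m)\ge a^2-|S_n|.
\end{equation}
Substitute (\ref{eq:second}) into (\ref{eq:first}), and use $a\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bound (\ref{eq:pointwise}) is trivial for $j=m$, so fix $0\le j\le n$ with
$j\ne m$. By Proposition \ref{prop:key}, if $\psi(j)\le\psi_{LR}(m)$ then $|S_j|$
or $|S_n|$ is at least $a^3/3$. Both $|j-m|$ and $n-m$ are at least $a|j-m|$, so
Lemma \ref{lem:slope} with $\eta=a^3/3$ yields
\begin{equation} \label{eq:half}
\pr\bigl(\psi(j)\le\psi_{LR}(m)\bigr)\le4e^{-c|j-m|}.
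\end{equation}

The reflected links $T'_k=n-1-T_{n-1-k}$ follow Graph Model B with
$(\gamma,\alpha_L,\alpha_R)$ replaced by $(1-\gamma,\alpha_R,\alpha_L)$, which
leaves $a$ unchanged. Their crossing processes satisfy
$\psi'_{LR}(n-i)=\psi_{RL}(i)$ and $\psi'_{RL}(n-i)=\psi_{LR}(i)$ for
$0\le i\le n$. Applying (\ref{eq:half}) to them at the cut $n-j$ shows that
(\ref{eq:half}) also holds with $\psi_{RL}(m)$ in place of $\psi_{LR}(m)$. If
$n\wgn=j$ then $\psi(j)\le\max(\psi_{LR}(m),\psi_{RL}(m))$, so adding the two
bounds proves (\ref{eq:pointwise}).

Summing over $j$ gives $\ep(n\wgn-m)^2\le16\sum_{d\ge1}d^2e^{-cd}=K$. By
Markov's inequality, $\pr(|n\wgn-m|\ge s\sqrt n)\le K/(ns^2)$, which is
(\ref{eq:main}).
\end{proof}

\end{document}
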